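# Deterministic Linear Programming in Matrix Multiplication Time for Nearly Square and for Tall Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two deterministic rescaling algorithms that solve $Ax>0$ in $O(\log(2n/\rho))$ rounds, where $A$ has $m\ge n$ rows, $n$ columns and margin $\rho>0$. Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. A round of the first algorithm costs $O(m^2n^{\omega-2}+m^2\log m)$. For $m=O(n)$ this is matrix multiplication time, up to a logarithm, for every value of $\omega$, without the terms $n^{2+1/6}$ and $n^{2+1/18}$ of earlier solvers. A round of the second costs $\tilde O(mn^{\omega-1}+n^3)$, and for every fixed $\epsilon>0$ it can be implemented in $\tilde O(mn^{1+\epsilon}+n^{C(\epsilon)})$ operations. The same costs apply to linear programs over a box, solved to additive accuracy. We count operations on exact real numbers, including square roots and exponentials.

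## 1 Deterministic Linear Programming in Matrix Multiplication Time

### 1.1 Historical and Technical Background

Let $A$ have unit rows $a_1,\dots,a_m\in\mathbb R^n$, where $m\ge n$, and suppose that the margin
$$\rho=\max_{|x|=1}\min_i a_i\cdot x$$
is positive. *Problem P* is to find $x$ with $Ax>0$. Rosenblatt's perceptron [21] needs at most $1/\rho^2$ updates for this. Dunagan and Vempala [11] added a randomized rescaling and obtained the running time $O(mn^4\log n\log(1/\rho))$.

Barr [3] asked how fast such a method can be without randomness. He stated the bounds $O(mn^3\log n\log(1/\rho))$ for a deterministic version and $O(mn^2\log n\log(1/\rho))$ for a randomized one. Both rest on the claim that $O(\log(1/\rho))$ rescalings are enough. We do not use that analysis, since its estimate $\|z'\|^2\le 9/16$ does not follow from its hypothesis $v\cdot z\ge1/\sqrt n$. In the later deterministic rescaling methods [19, 12, 10], the bound on the number of rescalings is proportional to the dimension.

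Throughout, $|\cdot|$ is the Euclidean norm and $\tilde O$ hides powers of $\log m$. Scalar functions act on vectors entrywise. Arithmetic operations, comparisons, square roots and exponentials have unit cost.

We fix any $\omega\in[2,3]$ for which bilinear algorithms multiply $n\times n$ matrices in $O(n^\omega)$ operations. The value $2.372$ is allowed [2]. Block recursion inverts or factors a positive definite matrix within the same bound. A maximal independent set of columns of a square matrix can be found in $\tilde O(n^\omega)$ operations [13].

#### 1.1.1 Linear Programs

In *Problem LP*, the rows of $A$ and the vector $c$ have norm at most 1, and the set $\{x: Ax\ge b,\ \|x\|_\infty\le1\}$ is nonempty. Let OPT be the minimum of $c\cdot x$ on this set. Given $0<\varepsilon<1$, we want $x$ in the cube with $Ax\ge b-\varepsilon$ and $c\cdot x\le \mathrm{OPT}+\varepsilon$. We may assume $|b_i|\le\sqrt n$. Put
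$$\mathcal L=\log(2n/\rho)\ \text{ for Problem P},\qquad \mathcal L=\log(2n/\varepsilon)\ \text{ for Problem LP}.$$

Consider a program $\min\{c\cdot x:Ax\ge b\}$. A *pair* is $(x,y)$ with $A^Ty=c$. Its slack is $s=Ax-b$, and its *gap* is
$$\Gamma=s\cdot y=c\cdot x-b\cdot y.$$
The gap is an affine function of the pair. A pair is *interior* if $s,y>0$. For $q\ge0$ in $\mathbb R^m$, define
$$\|a\|_q=\min\Big\{|z|: a=\sum_j z_jq_ja_j\Big\}.$$

**Proposition 1.1** *Both problems reduce to lowering the gap of an explicit interior pair by a factor $2^{O(\mathcal L)}$, in a program with $n+1$ variables and $m'=O(m)$ constraints whose matrix $(A,b)$ has full column rank. The pair satisfies $\Gamma\le5n$ and $s_iy_i\ge\Gamma/(10m')$. There is also a vector $0\le q\le y$ with $n+1$ nonzero entries such that $\|a_i\|_q\le9s_i$ for every row of this program.*

**Proof:** Minimize $x_0+c'\cdot x$ subject to $a_i\cdot x+x_0\ge b_i$ and $\pm x_j\ge-1$.

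For Problem P take $b=0$ and $c'=0$. The optimum is at most $-\rho$. We stop when $x_0<0$, which holds once $\Gamma<\rho$.

For Problem LP add the row $x_0\ge0$, counted among the $m$ rows, and take $c'=\delta c$ with $\delta=\varepsilon/(3\sqrt n)$. If $\Gamma\le\delta\varepsilon$, then $x_0+\delta c\cdot x\le\delta(\mathrm{OPT}+\varepsilon)$. This gives $c\cdot x\le\mathrm{OPT}+\varepsilon$ and $x_0\le\varepsilon$.

Start at $x=0$, $x_0=2n$. The first $m$ slacks lie in $[n,3n]$, and the others equal 1. Give each of the first $m$ rows the dual weight $1/(2m)$, and give row 1 an extra $1/2$. With $\bar a=\sum_{i\le m} y_ia_i$, give the row $\pm x_j\ge-1$ the weight $1\pm(c'_j-\bar a_j)/2\ge1/4$. This is a pair with $\Gamma\le5n$. All its products are at least $\min\{n/(2m),1/4\}\ge\Gamma/(10m')$.

Let $q$ be $1/(4n)$ on row 1 and $1/4$ on the rows $x_j\ge-1$. Writing $(a_i,1)=(a_1,1)+(a_i-a_1,0)$ gives $\|(a_i,1)\|_q\le\sqrt{16n^2+64}\le9s_i$. The box rows have norm at most 4. They also show that the column rank is full. □

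From Section 1.3 on, the symbols $A,b,c,m,n$ refer to this auxiliary program inside the algorithms and their analysis.

#### 1.1.2 The Fastest Known Algorithms

We list the costs per unit of $\mathcal L$, ignoring logarithmic factors.

For nearly square systems, Cohen, Lee and Song [8] obtained $m^\omega+m^{2.5-\alpha/2}+m^{2+1/6}$, where $\alpha$ is the dual exponent of matrix multiplication. Van den Brand [4] made this deterministic. Jiang, Song, Weinstein and Zhang [14] lowered the last term to $m^{2+1/18}$ with a randomized method. These bounds equal $m^\omega$ for the exponents known today, but they would not do so for $\omega$ near 2.

For tall systems, randomized methods reach $mn+n^3$ [6] and $mn+n^{2.5}$ [5]. They rely on sampling and sketching. The deterministic bounds known to us are much larger. The method of Lee and Sidford [16] with exact linear algebra costs $mn^{\omega-1/2}$. Cutting plane methods with quadratic work per step [26] cost $mn^2$. Any method that multiplies $A$ by a dense vector in each of $\sqrt n$ steps spends $mn^{3/2}$.

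### 1.2 Two Deterministic Rescaling Algorithms

We prove that Problems P and LP can be solved deterministically within each of the following bounds:

- $O\big((m^2n^{\omega-2}+m^2\log m)\,\mathcal L\big)$ (Theorem 1.1);
- $\tilde O\big((mn^{\omega-1}+n^3)\,\mathcal L\big)$ (Theorem 1.2);
- $\tilde O\big((mn^{1+\epsilon}+n^{C(\epsilon)})\,\mathcal L\big)$, for every fixed $\epsilon>0$ (Corollary 1.1).

Hence for $m=\tilde O(n)$, and also for $m\ge n^{4-\omega}$, one bit of accuracy costs $\tilde O(mn^{\omega-1})$. This is the cost of forming $A^TA$ by square block products. For sufficiently tall systems, one bit costs almost as little as reading $A$.

For today's $\omega$, the first bound improves on [4] only by logarithmic factors; its point is that it holds for every $\omega$. The other two are polynomial improvements on the deterministic bounds above for tall systems, already with known multiplication algorithms. We do not reach $mn^{\omega-1}$ for the shapes in between, and we do not analyze bit complexity.

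#### 1.2.1 How to Get By with Few Rescalings

Interior point methods change their metric $\sqrt m$ or $\sqrt n$ times per bit. We keep the metric fixed until the gap has fallen by a constant factor.

Meanwhile we run a relaxation process that, like the perceptron, makes one vector update at a time. The coordinates that carry more weight are updated more carefully. An energy identity shows that $O(m\log m)$ updates suffice.

The variables $e^{\pm\theta}$ are those of log-domain methods [20], and the motion resembles Spingarn's method of partial inverses [22]. Lazy updating goes back to Karmarkar [15]. Randomized coordinate methods for subproblems of this kind appear in [7].

#### 1.2.2 How to Handle Many Constraints

When $m\gg n$, we can afford only $\tilde O(n)$ column operations per round. We therefore keep a *core* of $\tilde O(n)$ weighted rows, whose slacks serve as coordinates. In these coordinates the distance to be travelled is small in the $\ell_1$ norm.

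We cover that distance by coupling a greedy coordinate step with a lazy mirror step, in the spirit of [1]. Each row is represented by a quadratic upper model of an exponential penalty. Replacing a model releases energy, and this limits the number of replacements to $\tilde O(m)$.

The core is an approximate John decomposition, as in [23]. We compute it in matrix multiplication time, using Lewis weights [9] and a derandomized matrix Chernoff bound [25, 24].

### 1.3 The Algorithm for Nearly Square Systems

We write $\langle\cdot\rangle$ for a time average.

**Algorithm 1.1** *The Square Round*

*Input:* An interior pair with $s_iy_i\ge\mu/16$ for all $i$, where $\mu=\Gamma/m$.

*Output:* A pair of the same kind with gap at most $2\Gamma/3$.

1. *Rescaling Phase.* Let $v=\sqrt{sy/\mu}$. Compute the orthogonal projection $P$ onto the column space $W$ of $\operatorname{diag}(v/s)A$. Represent any pair $(x',y')$ by the vectors $vs'/s$ and $vy'/y$.

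2. *Relaxation Phase.* Start with $\theta=\bar\theta=0$, and let $T=8\lceil\ln m\rceil+40$. During the time interval $[0,T]$, move $\theta$ with velocity
$$d=P(\lambda-v)-(I-P)(\sigma-v),\qquad \sigma=\tfrac12e^{\bar\theta},\quad\lambda=\tfrac12e^{-\bar\theta}.$$
Whenever $|\theta_i-\bar\theta_i|$ reaches $1/(10\sqrt{\cosh\bar\theta_i})$, *refresh* coordinate $i$ by setting $\bar\theta_i=\theta_i$.

3. *Averaging Phase.* Output the pair represented by $\frac12(v+\langle\sigma+d\rangle)$ and $\frac12(v+\langle\lambda-d\rangle)$.

**Lemma 1.1** *Algorithm 1.1 is correct and makes at most $38mT$ refreshes.*

**Proof:** We have $v_i\ge1/4$ and $|v|^2=m$. Pairs correspond exactly to elements of $(v+W)\times(v+W^\perp)$, and the representation divides every product $s'_iy'_i$ by $\mu$. At all times,
$$\sigma+d-v=P(\sigma+\lambda-2v)\in W,\qquad \lambda-d-v=(I-P)(\sigma+\lambda-2v)\in W^\perp .$$
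So the output is a pair.

Put $Z=v\cdot\cosh\bar\theta$, so that $\sum_i\cosh\bar\theta_i\le4Z$. The two vectors above are orthogonal. Using $\sigma_i\lambda_i=1/4$, $\sigma+\lambda=\cosh\bar\theta$ and $\sigma-\lambda=\sinh\bar\theta$, this says that
$$d\cdot\sinh\bar\theta=\tfrac54m-Z-|d|^2 .$$
The refresh rule gives $|\sinh\theta_i-\sinh\bar\theta_i|\le\frac19\sqrt{\cosh\bar\theta_i}$. Hence
$$d\cdot(\sinh\theta-\sinh\bar\theta)\le\tfrac29|d|\sqrt Z\le\tfrac12|d|^2+\tfrac1{40}Z .$$
The energy $V=\sum_i\cosh\theta_i$ has derivative $d\cdot\sinh\theta$. Integrating, we get for every $t\le T$
$$V(t)+\tfrac{39}{40}\int_0^tZ+\tfrac12\int_0^t|d|^2\le m+\tfrac54mt\le1.3\,mT. \tag{1}$$

Before each refresh of coordinate $i$, the integral of $|d_i|\sqrt{\cosh\bar\theta_i}$ has grown by at least $1/10$ since the previous one. By the Cauchy–Schwarz inequality and (1), the number of refreshes is at most
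$$20\int|d|\sqrt Z\le20\sqrt{2.6\cdot\tfrac43}\;mT\le38mT .$$
In particular the process reaches time $T$.

The pair represented by $(\langle\sigma+d\rangle,\langle\lambda-d\rangle)$ has gap
$$\mu\big(v\cdot\langle\sigma+\lambda\rangle-m\big)=\mu(\langle Z\rangle-m)\le\Gamma/3 .$$
So the output has gap at most $2\Gamma/3$.

Finally, $\langle d\rangle=\theta(T)/T$, and (1) gives $\|\theta(T)\|_\infty\le\ln(2.6mT)\le T/4$. Thus $|\langle d_i\rangle|\le v_i$, and the two output vectors are at least $\langle\sigma\rangle/2$ and $\langle\lambda\rangle/2$. Since $\langle\sigma_i\rangle\langle\lambda_i\rangle\ge1/4$, every new product is at least $\mu/16$. The new value of $\mu$ is smaller, so the input condition holds again. □

**Theorem 1.1** *Problems P and LP can be solved deterministically in $O\big((m^2n^{\omega-2}+m^2\log m)\,\mathcal L\big)$ operations.*

**Proof:** The pair of Proposition 1.1 is a valid input, and $O(\mathcal L)$ rounds suffice. Computing $P$ costs $O(m^2n^{\omega-2})$. The same computation lets us recover $x$ from its slack.

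The velocity is constant between refreshes. So we can find the next refresh, and update $\theta$ and the averages, in $O(m)$ operations. A refresh of coordinate $i$ changes $d$ by a combination of the $i$th columns of $P$ and $I$, which also costs $O(m)$. Now apply Lemma 1.1. □

### 1.4 The Algorithm for Tall Systems

Let $L=\lfloor\log_2m\rfloor+1$, $\kappa=1200L^2$ and $N=C_0nL^6$, where $C_0$ is a sufficiently large integer constant. A triple $(x,y,q)$ is *good* if $(x,y)$ is an interior pair, $0\le q\le y$, the vector $q$ has at most $N$ nonzero entries, and
$$s_iy_i\ge\frac{\Gamma}{\kappa m},\qquad \|a_i\|_q\le\frac{Ns_i}{\Gamma}\qquad\text{for all } i. \tag{2}$$
Proposition 1.1 supplies a good triple. We give the round first and its two subroutines afterwards.

**Algorithm 1.2** *The Tall Round*

*Input:* A good triple with gap $\Gamma$.

*Output:* A good triple with gap at most $2\Gamma/3$.

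1. *Initialization.* Let $U=\{1,\dots,m\}$.

2. *Centering Phase.* Run Algorithm 1.3 on the input triple, with $\pi$ the uniform distribution on $U$. Call the result $(x',y')$.

3. *Core Phase.* Apply Lemma 1.5 to $y'$, obtaining $\tilde y$, $q'$ and weights $\nu_i$. Record the triple $(x',\tilde y,q')$.

4. Remove from $U$ every $i$ with $\nu_i\le8(n+1)/|U|$. If $U$ is nonempty, return to step 2.

5. Output the average of the recorded triples.

#### 1.4.1 The Centering Phase

Scale $c$, $y$ and $q$ so that $\Gamma=1$. Put $w_i=s_iy_i$, so that $\sum_iw_i=1$. Let $C$ have the nonzero vectors $q_ja_j$ as rows, padded with zero rows to size $N\times n$. By (2) it has rank $n$. Define
$$D=(C^TC)^{-1}C^T,\qquad B=\operatorname{diag}(s)^{-1}AD,\qquad g=B^Tw .$$
Row $i$ of $B$ has norm $\|a_i\|_q/s_i\le N$. We write $B_j$ for column $j$.

Let $p(u)=e^u-1-u$ for $u\ge0$, and $p(u)=0$ for $u\le0$. With $u^+=\max(u,0)$,
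$$1+p'(u)=e^{u^+},\qquad e^{u^+}\le2p(u)+2,\qquad u\le1+p(u)/2. \tag{3}$$

Each row $i$ has a state $\theta_i$ and a model $Q_i$, and it is either asleep or awake. A sleeping row has $Q_i=0$ and $\gamma_i=1$. An awake row has an anchor $\bar\theta_i$, and
$$\gamma_i=e^{\bar\theta_i^+},\qquad Q_i(u)=p(\bar\theta_i)+p'(\bar\theta_i)(u-\bar\theta_i)+\gamma_i(u-\bar\theta_i)^2 .$$
Call the model *valid* if the row is asleep and $\theta_i\le0$, or awake and $|\theta_i-\bar\theta_i|\le1/4$. A valid model satisfies
$$Q_i(\theta_i)\ge p(\theta_i),\qquad \tfrac12\gamma_i\le1+Q_i'(\theta_i)\le\tfrac32\gamma_i. \tag{4}$$
For an awake row with a valid model, Taylor's formula and $e^{1/4}/2<2/3$ give the stronger bound
$$Q_i(\theta_i)\ge p(\theta_i)+\tfrac13(\theta_i-\bar\theta_i)^2. \tag{5}$$

Choose an integer $T=O(\log m)$ with $T\ge10\ln(10\kappa mNT)$. Set
$$\Lambda=15T,\qquad\delta=\frac1{100N\Lambda},\qquad\eta=\frac1{10\Lambda}.$$

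**Algorithm 1.3** *Centering*

*Input:* A good triple with $\Gamma=1$, and a probability vector $\pi\in\mathbb R^m$.

*Output:* An interior pair.

Start with all rows awake, $\theta=\bar\theta=0$ in $\mathbb R^m$, and $X=\phi=\bar\phi=0$ in $\mathbb R^N$. Throughout, let
$$z=\frac{\sinh\bar\phi}N,\qquad \sigma_i=\frac{\pi_i/20}{w_i\gamma_i+\pi_i/(240N)},\qquad h_j=\sum_{i\text{ awake}}w_i\gamma_iB_{ij}^2 .$$
Perform $T/\delta$ iterations of steps 1–4, and then step 5.

1. *Drift.* Set $\theta\leftarrow\theta+\delta(\sigma-\mathbf 1-Bz)$ and $X\leftarrow X+\delta z$. Then put $\lambda_i=w_iQ_i'(\theta_i)$ and $f=g-B^T\lambda$.

2. *Coordinate step.* Choose $j$ and $|\Delta|\le1/(16N)$ minimizing $f_j\Delta+h_j\Delta^2$, and call the minimum $-G$. Set $X_j\leftarrow X_j+\Delta$ and $\theta\leftarrow\theta-\Delta B_j$.

3. *Mirror step.* Set $\phi\leftarrow\phi-\delta f$. For each $j$ with $|\phi_j-\bar\phi_j|>\eta/\sqrt{\cosh\bar\phi_j}$, *refresh* $\bar\phi_j\leftarrow\phi_j$.

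4. *Reset* every awake row with $|\theta_i-\bar\theta_i|\ge1/8$, and every sleeping row with $\theta_i\ge-1/8$. After a reset, a row is asleep if $\theta_i<-1/8$. Otherwise it is awake with anchor $\theta_i$.

5. Let $\hat x=x+DX/T$ and $\hat y_i=\langle\lambda_i\rangle/s_i$. For each row $j$ of the core, add $q_j$ times the corresponding entry of $\langle f\rangle$ to $\hat y_j$. Output the midpoint of $(x,y)$ and $(\hat x,\hat y)$.

**Lemma 1.2** *Algorithm 1.3 makes $O(NT^3)$ refreshes and $O(\kappa mT)$ resets. Its output $(x',y')$ is an interior pair with gap at most $2/3$, and $s'_iy'_i\ge\pi_i/600$ for all $i$.*

**Proof:** Define the energy
$$E=\sum_iw_iQ_i(\theta_i)+\frac1N\sum_j\cosh\phi_j .$$
Initially $E=1$. We show by induction that all models remain valid and that $E\le4T$ after every iteration.

*Size of an iteration.* By (3), (4) and the induction hypothesis, at the start of an iteration
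$$\sum_iw_i\gamma_i\le3(E+1)\le\Lambda,\qquad \frac1N\sum_j\cosh\bar\phi_j\le\Lambda .$$
Hence $|z|\le\Lambda$ and $\sum_jh_j\le N^2\Lambda$. Also $\sigma_i\le12N$. Steps 1 and 2 therefore move each $\theta_i$ by at most $1/16$ each, so the models remain valid.

By (4), $|w_i-\lambda_i|\le\frac32w_i\gamma_i$ and $-w_i/2\le\lambda_i\le\frac32w_i\gamma_i$. Thus
$$|f|\le2N\Lambda,\qquad \lambda\cdot\sigma\le3/40 .$$

*The gain of step 2.* Trying $\Delta=-f_j/(32N^2\Lambda)$ gives
$$\|f\|_\infty^2\le64N^2\Lambda G. \tag{6}$$
Next let $r_j=\sqrt{h_j+N}$ and $\beta=1/(16\sqrt N)$. Trying $\Delta=\mp\beta/r_j$ gives $|f_j|\le r_j(G/\beta+\beta)$ for all $j$. Since $\sum_jr_j^2\le2N^2\Lambda$,
$$R:=\sum_j|f_j|\sqrt{\cosh\bar\phi_j}\le\sqrt{N\Lambda}\,|f|\le N\Lambda\big(23NG+\tfrac1{11}\big). \tag{7}$$

*The change in energy.* By convexity of the models, step 1 increases $E$ by at most $\delta\lambda\cdot(\sigma-\mathbf 1-Bz)$. Step 2 changes $E$ by exactly $-G-g_j\Delta$.

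During step 3, each $\phi_j$ stays within $\eta+1/50$ of the old $\bar\phi_j$, and there $\cosh\le2\cosh\bar\phi_j$. By Taylor's formula, (6) and (7), this step increases $E$ by at most
$$-\delta z\cdot f+\frac{2\delta\eta R}N+\delta^2\Lambda\|f\|_\infty^2\le-\delta z\cdot f+\frac G2+\frac\delta{50}.$$

After a reset we have $Q_i(\theta_i)=p(\theta_i)$. By (5) and (2), resetting an awake row lowers $E$ by at least $1/(192\kappa m)$. Resetting a sleeping row does not change $E$.

Add these estimates, using $\lambda\cdot Bz+z\cdot f=g\cdot z$. Suppose that $t/\delta$ iterations have been made, with $n_r$ resets of awake rows. Then, with the outer sums taken over these iterations,
$$E+g\cdot X+\delta\sum\mathbf 1\cdot\lambda+\frac12\sum G+\frac{n_r}{192\kappa m}\le1+\frac t{10}. \tag{8}$$
The updates also give
$$BX=\delta\sum\sigma-t\mathbf 1-\theta. \tag{9}$$
By (3), (4) and (9), $g\cdot X=w\cdot BX\ge-t-1-E/2$. Also $\mathbf 1\cdot\lambda\ge-1/2$. So (8) implies
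$$\frac E2+\frac12\sum G+\frac{n_r}{192\kappa m}\le2+1.6t\le2T. \tag{10}$$
This completes the induction.

*Counting.* Inequality (10) gives $n_r=O(\kappa mT)$. Each reset of a sleeping row follows a reset of the same row while it was awake, so there are at most $2n_r$ resets in all.

The number of refreshes is at most $(\delta/\eta)\sum R$. There are $1500NT^2$ iterations and $\sum G\le4T$, so by (7) this is $O(NT^3)$.

*The output.* From $E\le4T$ we get $|\phi_j|\le\ln(8NT)$ and $\theta_i\le\ln(10\kappa mT)$. Both bounds are at most $T/10$. Since $\langle f\rangle=-\phi/T$, equations (8) and (9) give
$$\|\langle f\rangle\|_\infty\le\tfrac1{10},\qquad \frac{\hat s_i}{s_i}\ge\langle\sigma_i\rangle-\tfrac1{10},\qquad g\cdot\frac XT+\mathbf 1\cdot\langle\lambda\rangle\le\tfrac15 .$$

Before the correction in step 5, we have $D^T(c-A^T\hat y)=\langle f\rangle$. As $DC=I$, this means $c-A^T\hat y=C^T\langle f\rangle$. So the correction makes $(\hat x,\hat y)$ a pair. It changes $s_i\hat y_i$ by at most $w_i/10$, because $q\le y$.

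The gap of this pair is $g\cdot X/T+s\cdot\hat y\le3/10$. Hence the output has gap at most $2/3$. By (4) it satisfies
$$\frac{s'_i}{s_i}\ge\frac{0.9+\langle\sigma_i\rangle}2,\qquad s_iy'_i\ge\frac{\langle w_i\gamma_i\rangle}5, \tag{11}$$
so it is interior.

It remains to bound the products. Weak duality gives $b\cdot y'\le c\cdot x$, and so $y\cdot s'=c\cdot x'-b\cdot y\le2$. Therefore
$$\|C(x'-x)\|_1\le y\cdot s'+y\cdot s\le3 .$$
By (2), $s'_i/s_i\le1+3N$, and then (11) gives $\langle\sigma_i\rangle\le8N$. Jensen's inequality gives
$$\langle\sigma_i\rangle\Big(\langle w_i\gamma_i\rangle+\frac{\pi_i}{240N}\Big)\ge\frac{\pi_i}{20}.$$
Thus $\langle\sigma_i\rangle\langle w_i\gamma_i\rangle\ge\pi_i/60$, and (11) finishes the proof. □

For $K\ge n$, let $\mathcal M(K)$ bound the cost of multiplying a $K\times n$ matrix by an $n\times n$ matrix, and an $n\times K$ matrix by a $K\times n$ matrix.

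**Proposition 1.2** *For any $K\ge n$, Algorithm 1.3 can be implemented in $\tilde O\big(mn+Kn^2+(1+m/K)\mathcal M(K)\big)$ operations.*

**Proof:** Let $\Omega$ be diagonal, with entry $w_i\gamma_i$ for awake rows and 0 for sleeping rows. Since $N=\tilde O(n)$, we can form $B$ and $B^T\Omega B$ within the stated bound. We maintain the vectors
$$\theta,\quad Bz,\quad h,\quad B^T\big(w_iQ_i'(\theta_i)\big)_i,\quad B^T\Omega(\sigma-\mathbf 1-Bz).$$
In step 1 the fourth vector changes by $2\delta$ times the fifth. So step 1, the tests and the running averages cost $O(m+N)$ per iteration.

A reset updates these vectors in $O(N)$ operations. A coordinate step or a refresh costs $O(m+N)$, once we have one column of $B^T\Omega B$. By Lemma 1.2 there are $\tilde O(m)$ resets and $\tilde O(n)$ requests for columns.

Each reset changes $B^T\Omega B$ by a matrix of rank at most one. Store an old copy of this matrix and a list of at most $K$ pending changes. A column then costs $O(KN)$. When the list is full, apply all of it in one product, at cost $\tilde O(\mathcal M(K))$. □

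#### 1.4.2 The Core Phase

The first tool is the iteration of Cohen and Peng [9].

**Lemma 1.3** *Let the nonzero vectors $v_1,\dots,v_M$ span $\mathbb R^r$, and put $H(\nu)=\sum_iv_iv_i^T/\nu_i$. With $O(1+\log\log(M+2))$ computations of $H(\nu)$ and of the numbers $v_i^TH(\nu)^{-1}v_i$, one finds $0<\nu_i\le1$ such that*
$$v_i^TH(\nu)^{-1}v_i\le\nu_i^2,\qquad\sum_i\nu_i\le4r .$$

**Proof:** Iterate the map $F(\nu)_i=(v_i^TH(\nu)^{-1}v_i)^{1/2}$, starting from $\nu^0=\mathbf 1$. We have $\nu^1\le\mathbf 1$ and $H(\nu^0)\preceq H(\nu^1)\preceq MH(\nu^0)$.

The map is monotone and homogeneous of degree $1/2$. Hence $M^{-1/2^k}\nu^k\le\nu^{k+1}\le\nu^k$ for $k\ge1$. Stop when $\nu/2\le F(\nu)\le\nu$. Then $r=\sum_iF(\nu)_i^2/\nu_i\ge\sum_i\nu_i/4$. □

The second tool evaluates a pessimistic estimator by matrix multiplication. Put $\ell=\ln(6m)$.

**Lemma 1.4** *Let $M,M',r\le m$ and $0<\alpha\le1/\ell$. Suppose that $v_1,\dots,v_M\in\mathbb R^r$ satisfy $|v_i|^2\le\alpha$ and $\sum_iv_iv_i^T\preceq I$. Suppose that the rows of an $M'\times M$ matrix $\Xi$ have squared norm at most $\alpha$. In $\tilde O((M+r)^\omega+MM')$ operations one finds $\chi\in\{\pm1\}^M$ with*
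$$\Big\|\sum_i\chi_iv_iv_i^T\Big\|\le\tfrac32\sqrt{\alpha\ell},\qquad\|\Xi\chi\|_\infty\le\tfrac32\sqrt{\alpha\ell},\qquad\sum_i\chi_i\le0 .$$

**Proof:** Let $\zeta=\sqrt{\ell/\alpha}$, and choose the signs in order. With sums over the indices $i$ already treated, put
$$Y^\pm=\sum_i\big(\pm\zeta\chi_i-\tfrac12\zeta^2|v_i|^2\big)v_iv_i^T,$$
$$\Phi=\sum_\pm\Big[\operatorname{tr}e^{Y^\pm}+\sum_k\exp\sum_i\big(\pm\zeta\chi_i\Xi_{ki}-\tfrac12\zeta^2\Xi_{ki}^2\big)\Big].$$
For a fixed symmetric matrix $H$ and a random symmetric matrix $S$, we have $\mathbb E\operatorname{tr}e^{H+S}\le\operatorname{tr}\exp(H+\log\mathbb Ee^S)$ [24, Corollary 3.3]. Together with $\log\cosh u\le u^2/2$, this shows that one choice of the next sign does not increase $\Phi$.

Initially $\Phi\le4m$. If we compare the two choices with error at most $1/m$ each, then $\Phi\le4m+2\le e^\ell$ throughout. Since $\sum_i|v_i|^2v_iv_i^T\preceq\alpha I$, the first two bounds follow. For the third, reverse all signs if necessary.

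The scalar terms cost $O(M')$ per sign. For the matrix terms, $Y^\pm\preceq\ell I$ and $Y^++Y^-\succeq-\ell I$. So every candidate matrix has norm $O(\ell)$, and we may truncate the exponential series at a degree $d=O(\ell)$. It is then enough to know how a rank-one update changes $\operatorname{tr}Y^k$ for $k\le d$.

Work with power series in $\xi$ modulo $\xi^{d+1}$. We have
$$\log\det(I-\xi Y)=-\sum_{k\ge1}\frac{\xi^k}k\operatorname{tr}Y^k .$$
Adding $\mu v_iv_i^T$ to $Y$ adds $\log(1-\xi\mu\mathcal K_{ii})$ to this series, where $\mathcal K_{ij}=v_i^T(I-\xi Y)^{-1}v_j$. So we only need $\mathcal K_{ii}$ at the moment when $\chi_i$ is chosen.

We obtain these entries recursively, for $Y^+$ and $Y^-$ together. Given $\mathcal K$ on an interval of indices, treat the first half using the block $\mathcal K_{11}$. Let $J$ be the diagonal matrix of the chosen coefficients $\mu$. By Woodbury's identity, the matrix for the second half is
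$$\mathcal K_{22}+\xi\,\mathcal K_{21}J(I-\xi\mathcal K_{11}J)^{-1}\mathcal K_{12}.$$
The inverse is a finite geometric series. The recursion starts from the Gram matrix of the $v_i$, and it costs $\tilde O(M^\omega)$. □

**Lemma 1.5** *Let $y>0$ satisfy $A^Ty=c$. In $\tilde O(mn^{\omega-1})$ operations one finds $\tilde y$, $q\ge0$ and $\nu>0$ such that*
$$A^T\tilde y=c,\qquad b\cdot\tilde y=b\cdot y,\qquad\tilde y\ge y/2+q,\qquad\sum_i\nu_i\le4(n+1).$$
*Moreover, $q$ has $O(nL^5)$ nonzero entries, and $\|a_i\|_q\le O(L^{5/2})\,\nu_i/y_i$ for all $i$.*

**Proof:** Let $r=n+1$, and apply Lemma 1.3 to $v_i=y_i(a_i,b_i)$. Factor $H(\nu)^{-1}=S^TS$ and put $u_i=Sv_i/\nu_i$. Then
$$|u_i|\le1,\qquad\sum_i\nu_iu_iu_i^T=I,\qquad\sum_i\nu_i\le4r. \tag{12}$$
Write $\tau\sqsubseteq\tau'$ if we have computed $\mu\ge0$ with $\sum_i\tau'_iu_i=\sum_i(\tau_i+\mu_i)u_i$. This relation is transitive, and it respects sums and positive multiples.

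Let $\alpha=\Theta(L^{-5})$ be a power of two with a sufficiently small implied constant. Put $\eta=\frac32\sqrt{\alpha\ell}$ and $M=8r/\alpha$. We shall construct $\tau\ge0$, with all entries multiples of $\alpha$, such that
$$\sum_i\tau_i\le4r,\qquad\sum_i\tau_iu_iu_i^T\succeq I/2,\qquad\tau\sqsubseteq2\nu. \tag{13}$$

*Levels.* Let $\beta$ be the largest power of two not exceeding $1/(4m)$. Round $\nu$ down to multiples of $\beta$, and call the result $\tau$. This changes $\sum_i\tau_iu_iu_i^T$ by at most $1/4$ in norm.

While $\beta<\alpha$, do the following. The *pool* consists of the indices for which $\tau_i$ is an odd multiple of $\beta$. We empty it in several passes. Each pass assigns signs to some pool indices and replaces $\tau_i$ by $\tau_i+\beta\chi_i$ there. When the pool is empty, we double $\beta$.

Signs are always chosen by Lemma 1.4, for one set $I_0$ of indices at a time. Its vectors are the $u_i$, $i\in I_0$, in coordinates in which
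$$H_0=\sum_{i\in I_0}u_iu_i^T+I/\alpha$$
is the identity. They satisfy its hypotheses. So the total weight does not increase, and $\sum_i\tau_iu_iu_i^T$ changes by a matrix between $-\eta\beta H_0$ and $\eta\beta H_0$.

*An ordinary pass.* Suppose that the pool has at least $M$ indices. Split off as many disjoint blocks of size $M$ as possible.

In each block, apply Lemma 1.3 to the vectors $u_i$ within their span, obtaining weights $\nu'_i$ and a matrix $H'$. Let $I_0$ be the half of the block with the smallest weights. On $I_0$ we have $\nu'_i\le\alpha$. For $k$ in the block and $i\in I_0$, use
$$\Xi_{ki}=u_k^TH'^{-1}u_i/\nu'_k .$$
Then
$$\sum_i\Xi_{ki}^2\le\alpha\,\frac{u_k^TH'^{-1}u_k}{\nu_k'^2}\le\alpha,\qquad\sum_i\chi_iu_i=\sum_k(\Xi\chi)_ku_k .$$
Every index of the block has $\tau_k\ge\beta$. So the new weights satisfy $\tau^+\sqsubseteq(1+\eta)\tau$. The pass removes at least a quarter of the pool.

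*The last pass of a level.* When fewer than $M$ indices remain, let $I_0$ contain them all. Use $\Xi_{ki}=\beta\,u_k\cdot u_i$ for all $k\le m$. As long as $\sum_i\tau_iu_iu_i^T\preceq2I$, each row of $\Xi$ has squared norm at most $2\beta\le\alpha$. By (12),
$$\beta\sum_i\chi_iu_i=\sum_k\nu_k(\Xi\chi)_ku_k .$$
Hence $\tau^+\sqsubseteq\tau+\eta\nu$.

*Accumulated error.* The pool has at most $4r/\beta$ indices, so a pass treats at most $\alpha/(2\beta)$ sets $I_0$. While $\sum_i\tau_iu_iu_i^T\preceq2I$, the matrices $\beta H_0$ of one pass therefore sum to at most $3I$.

There are $J=O(L^2)$ passes in all, and $\alpha$ can be chosen so that $J\eta\le1/12$. By induction, $\sum_i\tau_iu_iu_i^T$ stays between $I/2$ and $2I$. At the end, $\tau\sqsubseteq(1+\eta)^J(1+J\eta)\nu\sqsubseteq2\nu$. This proves (13).

A block costs $\tilde O(n^\omega)$, and a last pass costs $\tilde O(mn^{\omega-1})$. So the total cost is as stated.

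*The output.* Let $\mu$ witness $\tau\sqsubseteq2\nu$, and put
$$\tilde y_i=\frac{y_i}{\nu_i}\Big(\frac{\nu_i}2+\frac{\tau_i+\mu_i}4\Big),\qquad q_i=\frac{y_i\tau_i}{4\nu_i}.$$
Then $\sum_i\tilde y_i(a_i,b_i)=\sum_iy_i(a_i,b_i)$ and $\tilde y\ge y/2+q$. The support of $q$ has size at most $4r/\alpha$.

Finally, $\sum_j\tau_j^2u_ju_j^T\succeq\alpha I/2$. So each $u_i$ equals $\sum_jz_j\tau_ju_j$ for some $z$ with $|z|^2\le2/\alpha$. This gives $\|a_i\|_q\le4\sqrt{2/\alpha}\;\nu_i/y_i$. □

#### 1.4.3 The Total Running Time

**Lemma 1.6** *Algorithm 1.2 is correct, and it records at most $L$ triples.*

**Proof:** Since $\sum_i\nu_i\le4(n+1)$, step 4 removes more than half of $U$. This bounds the number of triples. Each recorded pair has gap at most $2\Gamma/3$, and so does their average $(\bar x,\bar y)$. The averaged vector $\bar q$ is at most $\bar y$, and it has $O(nL^6)$ nonzero entries.

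Suppose that $i$ is removed after the triple $(x',\tilde y,q')$ is recorded. Lemma 1.2 gives $y'_i\ge\Gamma/(600|U|s'_i)$. By Lemma 1.5,
$$\|a_i\|_{q'}\le O(L^{5/2})\,\frac{8(n+1)}{|U|}\cdot\frac{600|U|s'_i}{\Gamma}=O(nL^{5/2})\,\frac{s'_i}\Gamma .$$
We have $\bar q\ge q'/L$ and $\bar s\ge s'/L$. Hence $\|a_i\|_{\bar q}\le O(nL^{9/2})\,\bar s_i/\Gamma$.

The first recorded triple has $s'_i\tilde y_i\ge\Gamma/(1200m)$ for all $i$. Therefore $\bar s_i\bar y_i\ge\Gamma/(\kappa m)$.

None of the implied constants depends on $C_0$. So for large $C_0$ the support bound holds, and (2) holds with the old gap. It then also holds with the new, smaller gap. □

**Theorem 1.2** *Problems P and LP can be solved deterministically in $\tilde O\big((mn^{\omega-1}+n^3)\,\mathcal L\big)$ operations.*

**Proof:** By Proposition 1.1 and Lemma 1.6, we need $O(\mathcal L)$ rounds, each with at most $L$ centering and core phases. Apply Lemma 1.5, and Proposition 1.2 with $K=n$. □

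#### 1.4.4 Almost Linear Time for Very Tall Systems

Lotti and Romani [17] proved that the exponent for multiplying an $n^k\times n$ matrix by an $n\times n$ matrix is $k+1+o(1)$ as $k\to\infty$. This exponent is unchanged when the three dimensions are permuted. So for every $\epsilon>0$ there is an integer $k\ge1$ with $\mathcal M(n^k)=O(n^{k+1+\epsilon})$.

**Corollary 1.1** *For every fixed $\epsilon>0$ there is a constant $C(\epsilon)$ such that Problems P and LP can be solved deterministically in $\tilde O\big((mn^{1+\epsilon}+n^{C(\epsilon)})\,\mathcal L\big)$ operations.*

**Proof:** Take $K=n^k$ in Proposition 1.2. The same rectangular products give the weights $\nu$ and the vectors $u_i$ of (12) within the claimed cost.

Before the rounding in Lemma 1.5, we shrink the support of $\nu$ by the grouping method of [18]. Let $d=r(r+1)/2+r+1$. While the support has at least $4d$ indices, split it into $4d$ groups of nearly equal size. Compute the weighted sum of $(u_iu_i^T,u_i,1)$ over each group.

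These sums lie in a space of dimension $d$. By Carathéodory's theorem, we can reweight the groups nonnegatively so that the total is unchanged and at most $d$ groups remain. This takes $n^{O(1)}$ operations by Gaussian elimination, and it at least halves the support.

After $O(\log m)$ repetitions we have weights $\nu^*$ on $O(n^2)$ indices. They satisfy (12), and $\nu^*\sqsubseteq\nu$. The rounding uses only (12), so we may apply it to $\nu^*$ on these indices, at cost $\tilde O(n^{O(1)})$. It gives $\tau\sqsubseteq2\nu^*\sqsubseteq2\nu$ together with the other properties in (13). The rest of the proof is unchanged. □

## References

[1] Z. Allen-Zhu and L. Orecchia, Linear Coupling: An Ultimate Unification of Gradient and Mirror Descent, in *ITCS*, 2017.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More Asymmetry Yields Faster Matrix Multiplication, in *SODA*, 2025.

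[3] O. Barr, A Deterministic and Polynomial Modified Perceptron Algorithm, *Computer Science Journal of Moldova* **13**(3), 2005.

[4] J. van den Brand, A Deterministic Linear Program Solver in Current Matrix Multiplication Time, in *SODA*, 2020.

[5] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, Minimum Cost Flows, MDPs, and $\ell_1$-Regression in Nearly Linear Time for Dense Instances, in *STOC*, 2021.

[6] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, Solving Tall Dense Linear Programs in Nearly Linear Time, in *STOC*, 2020.

[7] Y. Carmon, Y. Jin, A. Sidford and K. Tian, Coordinate Methods for Matrix Games, in *FOCS*, 2020.

[8] M. B. Cohen, Y. T. Lee and Z. Song, Solving Linear Programs in the Current Matrix Multiplication Time, in *STOC*, 2019.

[9] M. B. Cohen and R. Peng, $\ell_p$ Row Sampling by Lewis Weights, in *STOC*, 2015.

[10] D. Dadush, L. A. Végh and G. Zambelli, Rescaling Algorithms for Conic Feasibility, *Mathematics of Operations Research* **45**, 2020.

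[11] J. Dunagan and S. Vempala, A Simple Polynomial-Time Rescaling Algorithm for Solving Linear Programs, *Mathematical Programming* **114**, 2008.

[12] R. Hoberg and T. Rothvoss, An Improved Deterministic Rescaling for Linear Programming Algorithms, in *IPCO*, 2017.

[13] O. H. Ibarra, S. Moran and R. Hui, A Generalization of the Fast LUP Matrix Decomposition Algorithm and Applications, *Journal of Algorithms* **3**, 1982.

[14] S. Jiang, Z. Song, O. Weinstein and H. Zhang, A Faster Algorithm for Solving General LPs, in *STOC*, 2021.

[15] N. Karmarkar, A New Polynomial-Time Algorithm for Linear Programming, *Combinatorica* **4**, 1984.

[16] Y. T. Lee and A. Sidford, Solving Linear Programs with $\sqrt{\text{rank}}$ Linear System Solves, arXiv:1910.08033.

[17] G. Lotti and F. Romani, On the Asymptotic Complexity of Rectangular Matrix Multiplication, *Theoretical Computer Science* **23**, 1983.

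[18] A. Maalouf, I. Jubran and D. Feldman, Fast and Accurate Least-Mean-Squares Solvers, in *NeurIPS*, 2019.

[19] J. Peña and N. Soheili, A Deterministic Rescaled Perceptron Algorithm, *Mathematical Programming* **155**, 2016.

[20] F. Permenter, Log-Domain Interior-Point Methods for Convex Quadratic Programming, *Optimization Letters* **17**, 2023.

[21] F. Rosenblatt, *Principles of Neurodynamics*, Spartan Books, 1962.

[22] J. E. Spingarn, Partial Inverse of a Monotone Operator, *Applied Mathematics and Optimization* **10**, 1983.

[23] N. Srivastava, On Contact Points of Convex Bodies, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050, 2012.

[24] J. A. Tropp, User-Friendly Tail Bounds for Sums of Random Matrices, *Foundations of Computational Mathematics* **12**, 2012.

[25] A. Wigderson and D. Xiao, Derandomizing the Ahlswede–Winter Matrix-Valued Chernoff Bound Using Pessimistic Estimators, and Applications, *Theory of Computing* **4**, 2008.

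[26] *Optimal Oracle Complexity across All Dimensions with Quadratic Work per Iteration*, arXiv:2612.37288, 2026.
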